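# THE RANGE NEEDED BY VARIATIONAL ESTIMATORS OF A DOUBLE-WELL MARKOV RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

> The variational estimators (VEs) of Almeida and Gidas solve linear equations built from freely chosen test functions. We determine how much this freedom can gain for their quartic Gibbs distributions on $\mathbb Z^d$, when the barrier $\lambda$ between the two wells is high and the couplings and external field lie in a small fixed cube. If the even part of the single-site potential is known, the smallest worst-case asymptotic variance of a VE with test functions of range $R$ lies between $c\min\{\lambda,e^{c\lambda/R^d}\}$ and $C\min\{\lambda,e^{C\lambda/R^d}\}$. Maximum pseudo-likelihood has bounded variance, so a VE can match it up to a constant exactly when $R^d$ is at least of order $\lambda$. For $R^d\le c\lambda/\log\lambda$, whichever parameters are unknown, no VE improves on the original choice of Almeida and Gidas by more than a factor $1+O(\lambda^{-1/2})$, outside a set of parameters whose measure tends to zero.

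*Key words and phrases.* Gibbs distributions, variational estimators, score matching, pseudo-likelihood, asymptotic relative efficiency.

## 1. Introduction

Almeida and Gidas [1] estimate the parameters of a Gibbs distribution with continuous spins by integrating by parts against test functions $W$ and replacing expectations by spatial averages. For complete data the resulting equations are linear, which makes the VEs much cheaper than maximum pseudo-likelihood (MPL) estimators. They prove consistency and asymptotic normality when the test functions are the gradients of the sufficient statistics. We call this choice the *gradient VE*. They leave open the relative efficiency of VEs and MPL, even for their quartic model [1, (4.2)].

We treat this problem for the whole class of VEs. In the double-well case, after rescaling the spins, the quartic model has the formal Hamiltonian

$$H=\sum_{i\in\mathbb Z^d}\Big\{\lambda(x_i^2-1)^2+hx_i-\sum_{\alpha=1}^p\beta^{(\alpha)}x_ix_{i+e_\alpha}\Big\}.\tag{1.1}$$

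We take $\lambda$ large and $\eta=(h,\beta)$ in a small cube $K$ independent of $\lambda$. The test functions may depend on $\lambda$ and on all spins within distance $R$, but not on $\eta$. Write $\Sigma_W(\eta)$ for the asymptotic covariance of a VE of $\eta$, the other coefficients being known. For all $R$ exceeding the interaction radius, Theorem 3.1 gives

$$c\min\{\lambda,e^{c\lambda/R^d}\}\le\inf_W\sup_{\eta\in K}\|\Sigma_W(\eta)\|\le C\min\{\lambda,e^{C\lambda/R^d}\}.\tag{1.2}$$

MPL has bounded variance and uses only the neighbors of each pixel. Linear equations can do as well, but their test functions must then involve at least of order $\lambda$ pixels. Theorem 3.2 shows that up to order $\lambda/\log\lambda$ pixels, the gradient VE is optimal at most parameter values, including the leading constant.

The idea of the lower bound can be seen with one spin, of density proportional to $e^{-H}$, where $H=\lambda(x^2-1)^2+hx$. The estimating function is $Y_h=WH'-W'$, and the asymptotic variance is $EY_h^2/(EW)^2$. Let $\omega$ be smooth and 2-periodic, with $\omega(x)=x-1$ near $1$. Integration by parts gives

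$$EW=E[Y_h\,\omega]+E[W(1-\omega')].$$

The first term is $O(\lambda^{-1/2})\|Y_h\|_2$ and the second is $O(e^{-c\lambda})\|W\|_2$. A variance much smaller than $\lambda$ therefore requires $W$ to be exponentially larger than $Y_h$. Since $W=(Y_h-Y_{h'})/(h-h')$, this cannot happen at two well separated values of $h$.

For a random field, linearity controls only the derivatives of the total sufficient statistics along $W$. Thus $\omega$ must be applied to such a total. A total over $n$ pixels lies within about $(n/\lambda)^{1/2}$ of a lattice, and the argument stops when $n$ is of order $\lambda$. At that scale a better estimator does exist. We construct it by moving one spin across the barrier while $n$ other spins move slightly, so that the sufficient statistics for $\eta$ stay constant during the crossing.

The gradient VE is now also known as score matching [11, 9], and other test functions have been studied in [2, 7, 13, 14]. The insensitivity of scores to the weights of separated modes was described by Wenliang and Kanagawa [15]. The closest lower bound is that of Koehler, Heckett and Risteski [12]. For iid data, they show that score matching can be very inefficient once a statistic describing a sparse cut is added to the family. Their bound concerns one choice of $W$. Ours hold for every $W$ of a given range, in the unmodified family and for one dependent sample. In the other direction, Ebner, Fischer, Gaunt, Picker and Swan [7] obtain efficiency for iid data by inserting a first-step estimate into parameter-dependent test functions. We borrow that idea in Section 4, where the first step must be local. Routing mass along paths is familiar from spectral gap estimates [5].

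Section 2 defines the estimators and collects estimates that are uniform in $\lambda$. Section 3 states the theorems and proves the lower bounds. Section 4 gives the construction.

## 2. Variational estimators for double-well distributions

### A. The Gibbs distributions

Fix $d,p\ge1$ and $e_1,\dots,e_p\in\mathbb Z^d$ such that the $2p$ vectors $\pm e_\alpha$ are distinct. Put $\mathcal N_i=\{i\pm e_\alpha\}$ and $\ell=1+\max|e_\alpha|$, using the maximum norm on $\mathbb Z^d$. The $\kappa=\ell^d$ cosets of $\ell\mathbb Z^d$ are called *classes*. Spins in one class are conditionally independent given all other spins. Let $\tau_i$ denote translation by $i$, and set

$$\varphi(x)=\lambda(x^2-1)^2,\qquad\sigma_i=\operatorname{sign}x_i,\qquad\xi_i=x_i-\sigma_i.$$

Positive constants $c,C$ depend only on $d$ and the $e_\alpha$, and may change from line to line. Throughout, $\lambda$ exceeds such a constant.

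The sufficient statistics are the formal sums $U^{(\alpha)}=\sum_i\tau_iu^{(\alpha)}$, where

$$u^{(0)}=x_0,\quad u^{(\alpha)}=-x_0x_{e_\alpha}\ (1\le\alpha\le p),\quad u^{(p+1)}=x_0^2,\quad u^{(p+2)}=\lambda^{-1/2}\varphi(x_0).$$

We put $H_\theta=\theta\cdot U$. The true parameter is $\theta=(\eta,0,\sqrt\lambda)$, which gives (1.1). The normalization of $u^{(p+2)}$ is only a choice of units. Given the other spins, $x_i$ has density $\nu_{b_i}$, where

$$\nu_b(x)\propto e^{-\varphi(x)-bx},\qquad b_i=\eta\cdot S_i,\qquad S_i=(\partial_iU^{(\alpha)})_{0\le\alpha\le p}.$$

The vector $S_i$ depends only on the spins in $\mathcal N_i$.

We take $K=[-\varepsilon,\varepsilon]^{p+1}$, with $\varepsilon=\varepsilon(p)$ so small that Lemmas 2.1 and 2.2 hold for all $\eta\in2K$. Let $\pi_L$, with expectation $E_L$, be the Gibbs distribution on the torus of side $L$. Here $L$ is always a large multiple of $2\ell$. Let $\pi$, with expectation $E$, be the Gibbs distribution on $\mathbb Z^d$ with bounded second moments. The two lemmas show that it exists and is unique, stationary and exponentially mixing.

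For local square integrable functions define

$$\langle f,g\rangle_*=\sum_i\operatorname{Cov}(f,\tau_ig),\qquad\|f\|_*^2=\langle f,f\rangle_*.$$

Thus $\|f\|_*^2$ is the limiting variance per pixel of $\sum_{i\in\Lambda}\tau_if$ along cubes $\Lambda$. We write $f\sim g$ if $f-g$ is a constant plus a finite sum of local terms $\tau_ik-k$. In that case $\|f-g\|_*=0$.

### B. Estimators of range R

Let $R\ge\ell$. A *test function of range* $R$ is a measurable function $W$ of $(x_j)_{|j|\le R}$, continuously differentiable in $x_0$, such that $W$ and $\partial_0W$ are bounded in absolute value by

$$M\exp\Big(M\sum_{|j|\le R}|x_j|^3\Big)\tag{2.1}$$

for some $M$. None of our bounds depends on $M$. Put

$$y_\theta(W)=W\,\partial_0H_\theta-\partial_0W,$$

and write $y(W)$ at the true parameter. Integration by parts in $x_0$ shows that $y(W)$ is centered given the other spins and that, for every local polynomial $f$,

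$$\langle y(W),f\rangle_*=E\Big[W\sum_j\partial_0\tau_jf\Big].\tag{2.2}$$

Let $A\subset\{0,\dots,p+2\}$ be the nonempty set of unknown coordinates. Choose test functions $W^{(\alpha)}$, $\alpha\in A$, which may depend on $\lambda$ but not on $\eta$. The associated *VE of range* $R$ solves the linear system

$$\sum_{i\in\Lambda}\tau_i\,y_\theta(W^{(\alpha)})=0,\qquad\alpha\in A.$$

This is [1, (2.21)], with an arbitrary range in place of the interaction radius. For $\alpha,\alpha'\in A$ put

$$T^{(\alpha,\alpha')}=E[W^{(\alpha)}\partial_0U^{(\alpha')}]=\langle y(W^{(\alpha)}),u^{(\alpha')}\rangle_*,\qquad B^{(\alpha,\alpha')}=\langle y(W^{(\alpha)}),y(W^{(\alpha')})\rangle_*.$$

If $T$ is invertible, the ergodic theorem and the central limit theorem for exponentially mixing fields with all moments [4] give $|\Lambda|^{1/2}(\hat\theta_\Lambda-\theta)\to N(0,\Sigma_W)$ along cubes, where

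$$\Sigma_W=T^{-1}B\,(T^{-1})^{\mathsf T}.$$

If $T$ is singular we set $\|\Sigma_W\|=\infty$. The gradient VE has $W^{(\alpha)}=\partial_0U^{(\alpha)}$. We denote its estimating functions by $y^{(\alpha)}$ and its matrices by $T_0,B_0,\Sigma_0$.

### C. Estimates uniform in the barrier

We repeatedly use $\lambda\xi^2\le\varphi(x)$ and $x^2\le1+\sqrt{\varphi(x)}\le2+\varphi(x)$.

**LEMMA 2.1.** *For all real $b,t$,*

$$\operatorname{Var}_{\nu_b}x\le2,\qquad\nu_b(e^{\varphi/2})\le Ce^{b^2},\qquad\nu_b(e^{t\xi})\le e^{C(1+b^2+t^2)/\lambda}.\tag{2.3}$$

*Under $\pi_L$ and $\pi$, the expectations of $e^{\varphi(x_0)/2}$ and $e^{b_0^2}$ are at most $C$.*

PROOF. For an even potential whose derivative is convex on $[0,\infty)$, the GHS inequality [8] says that the variance is largest at zero field. Integration by parts gives $4\lambda\nu_0(x^4-x^2)=1$, hence $\nu_0(x^2)\le2$. This proves the first bound.

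For the second, the normalizing integral of $\nu_b$ is at least $\int e^{-\varphi}\ge c\lambda^{-1/2}$, while

$$\int e^{-\varphi/2-bx}dx\le2\int e^{-\lambda\xi^2/2+|b|(1+|\xi|)}d\xi\le C\lambda^{-1/2}e^{b^2}.$$

Let $\nu^\pm$ be $\nu_0$ conditioned on the sign. We have $\nu_0(x^2-1)=(4\lambda)^{-1}-\nu_0((x^2-1)^2)=O(1/\lambda)$ and $x^2-1=2\sigma\xi+\xi^2$. Hence $\nu^\pm(\xi)=O(1/\lambda)$. Also $\nu^\pm(e^{\lambda\xi^2/2})\le C$. Therefore

$$-C|t|/\lambda\le\log\nu^\pm(e^{t\xi})\le C(|t|+t^2)/\lambda.$$

The third bound follows, because $\nu_b(e^{t\xi})$ is a convex combination of the two ratios $\nu^\pm(e^{(t-b)\xi})/\nu^\pm(e^{-b\xi})$.

For small $\varepsilon$ we have $b_0^2\le C+(8p)^{-1}\sum_{j\in\mathcal N_0}\varphi(x_j)$. By Hölder's inequality, the finite number $M_L=E_Le^{\varphi(x_0)/2}$ satisfies $M_L\le CE_Le^{b_0^2}\le CM_L^{1/2}$. This gives the bounds on the torus. They pass to any weak limit point of the $\pi_L$, which is a stationary Gibbs distribution. □

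Let $E_k$ integrate out the spins of class $k$ conditionally on the others, and put $P=\kappa^{-1}\sum_kE_k$. The operator $P$ is self-adjoint. On $\mathbb Z^d$ and on the torus it commutes with translations. The next lemma is a form of Dobrushin's contraction argument [6]; compare [16].

**LEMMA 2.2.** *Let $\mu$ be $\pi$, $\pi_L$, or a finite-volume Gibbs distribution with any boundary condition. On centered functions in $L^2(\mu)$, the norm of $P$ is at most $\gamma=1-(2\kappa)^{-1}$. If $f$ and $g$ depend on sets at distance at least $2\ell t$, with $t$ a nonnegative integer, then*

$$|\operatorname{Cov}_\mu(f,g)|\le\gamma^t(\operatorname{Var}_\mu f\,\operatorname{Var}_\mu g)^{1/2}.\tag{2.4}$$

PROOF. The laws $\nu_b$ are stochastically ordered. By (2.3), $\nu_b$ and $\nu_{b'}$ can be coupled at mean distance at most $2|b-b'|$. Let $\delta_jf$ be the Lipschitz constant of $f$ in $x_j$. Then $\delta_jE_kf=0$ for $j$ in class $k$, and otherwise

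$$\delta_jE_kf\le\delta_jf+2\varepsilon\sum_{i\in\mathcal N_j\text{ of class }k}\delta_if.$$

If $8p\varepsilon\le1$, this gives $\sum_j\delta_jPf\le\gamma\sum_j\delta_jf$; halving $\varepsilon$ covers $2K$. Thus $\operatorname{Var}_\mu P^tf=O(\gamma^{2t})$ for local Lipschitz $f$. The spectral theorem and density give the norm bound. The same contraction shows that any two Gibbs distributions with bounded second moments agree on such $f$.

For centered $f$ we get $\kappa^{-1}\sum_k\|E_kf\|_2^2\le\gamma\|f\|_2^2$. Put $G=E_{k_t}\cdots E_{k_1}$, with independent uniform indices. The average of $\|Gf\|_2^2$ is then at most $\gamma^t\|f\|_2^2$. Each $E_k$ enlarges supports by less than $\ell$ and factorizes over disjoint supports. Hence $\mu(fg)=\mu(Gf\cdot Gg)$, and the Cauchy–Schwarz inequality gives (2.4). □

The norm bound implies $\operatorname{Var}_\mu f\le2\sum_k\|f-E_kf\|_2^2$. For $\alpha\le p$, the statistic $U^{(\alpha)}$ is affine in the spins of each class. Consequently

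$$\operatorname{Var}_\mu x_i\le4,\qquad\operatorname{Var}_{\pi_L}U^{(\alpha)}\le CL^d\quad(\alpha\le p).\tag{2.5}$$

If $f$ depends on spins within distance $r\ge1$ of the origin, (2.4) gives

$$\|f\|_*^2\le Cr^d\operatorname{Var}f.\tag{2.6}$$

From now on, $O(\cdot)$ for random variables refers to each $L^k(\pi)$, $k<\infty$, uniformly on $K$. By Lemma 2.1,

$$\xi_0=O(\lambda^{-1/2}),\qquad\varphi'(x_0)=8\lambda\xi_0+O(1),\qquad\varphi''(x_0)=8\lambda+O(\lambda^{1/2}).\tag{2.7}$$

Call the pixel $i$ *tame* if $|x_j|\le2$ for all $j\in\mathcal N_i$.

**LEMMA 2.3.** *We have $E[\partial_0U\,\partial_0U^{\mathsf T};\,0\text{ tame}]\ge cI$. Moreover, $cI\le T_0\le CI$ and $c\lambda I\le B_0\le C\lambda I$.*

PROOF. With probability at least $1/2$, the spins adjacent to $\{0\}\cup\mathcal N_0$ are bounded by a constant. Given such spins, the variables $(\sigma_j,\sqrt\lambda\xi_j)$, $j\in\{0\}\cup\mathcal N_0$, have joint density at least $c$ on $(\{\pm1\}\times[-1,1])^{2p+1}$. Indeed, the energy is bounded there, and the normalizing integral in these variables is bounded because $\varphi\ge\lambda\xi^2$. On this set the origin is tame and

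$$\partial_0U=\big(1,\ (-\sigma_{e_\alpha}-\sigma_{-e_\alpha})_\alpha,\ 2\sigma_0,\ 8\sqrt\lambda\xi_0\big)+O(\lambda^{-1/2}).$$

The displayed functions are linearly independent. This proves the first claim and the lower bound on $T_0$. The upper bound follows from (2.7).

For $V=v\cdot U$, formula (2.2) and one more integration by parts give

$$v^{\mathsf T}B_0v=\sum_jE(\partial_0\partial_jV)^2+\sum_jE[\partial_0V\,\partial_jV\,\partial_0\partial_jH].$$

The first sum lies between $0$ and $C\lambda|v|^2$. By (2.7), the second equals $8\lambda v^{\mathsf T}T_0v+O(\lambda^{1/2})|v|^2$. □

## 3. Efficiency bounds

### 3.1. Preliminaries and main results

We first compare the two estimators used in [1].

**PROPOSITION 3.1.** *For every $A$ and $\eta\in K$, we have $c\lambda I\le\Sigma_0\le C\lambda I$. The asymptotic MPL variance of each unknown component of $\eta$ lies between $c$ and $C$.*

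PROOF. The first assertion follows from Lemma 2.3. The MPL estimating function $s$ consists of the terms of $(U^{(\alpha)})_{\alpha\in A}$ that contain $x_0$, centered given the other spins. Its asymptotic covariance is $T_1^{-1}B_1T_1^{-1}$, where $T_1=Ess^{\mathsf T}=\langle s,u^{\mathsf T}\rangle_*$ and $B_1=\langle s,s^{\mathsf T}\rangle_*$. Translates of $s$ within a class are orthogonal, so $B_1\le\kappa T_1$.

Let $v'$ be the $\eta$-part of a vector $v$. Conditioning also on $|x_0|$ and using Lemma 2.3, we obtain

$$v^{\mathsf T}T_1v\ge E\big[(v'\cdot S_0)^2x_0^2\cosh^{-2}(b_0x_0)\big]\ge c|v'|^2.$$

This bounds the $\eta$-block of $T_1^{-1}$. For the lower bound, the Cauchy–Schwarz inequality gives $T_1B_1^{-1}T_1\le\langle u,u^{\mathsf T}\rangle_*\le CI$. □

**THEOREM 3.1 (Range and variance).** *Let $\lambda$ be sufficiently large, $R\ge\ell$ and $A=\{0,\dots,p\}$.*

(a) *Every VE of range $R$ satisfies*
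$$\|\Sigma_W(\eta)\|\ge c\min\{\lambda,e^{c\lambda/R^d}\}$$
*on a subset of $K$ having at least half its Lebesgue measure.*

(b) *There is a VE of range $R$ such that, for all $\eta\in K$,*
$$\|\Sigma_W(\eta)\|\le C\min\{\lambda,e^{C\lambda/R^d}\}.$$

**THEOREM 3.2 (Optimality of the gradient VE).** *Let $\lambda$ be sufficiently large, let $A$ be arbitrary, and suppose $\ell^d\le R^d\le c\lambda/\log\lambda$. For every VE of range $R$ there is a subset of $K$, of measure at most $\exp\{-c\lambda/(R+\log\lambda)^d\}$, outside which either $T$ is singular or*

$$\Sigma_W(\eta)\ge(1-C\lambda^{-1/2})\,\Sigma_0(\eta)$$

*as quadratic forms.*

REMARK 3.2.1. The exceptional set is necessary. A VE can be tuned to have bounded variance at one prescribed $\eta$; see the end of Section 4.

REMARK 3.2.2. The constants in the two exponents of Theorem 3.1 are not matched. The theorems do not cover strong couplings, such as those simulated in [1]. Nor do they cover two-step procedures whose first step uses the whole window, since these have no fixed range.

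Both lower bounds rest on the following statement: at most parameter values, the estimating functions are almost uncorrelated with the sufficient statistics of the signs.

**PROPOSITION 3.2.** *Let $\mathcal W$ be a linear space of test functions of range $R$, of dimension $m$ with $1\le m\le2p+6$. Put $n_0=(R+\log\lambda)^d$ and let $0<\delta<1$. Outside a subset of $K$ of measure at most $C\delta$,*

$$|\langle y(W),u^{(\alpha)}(\sigma)\rangle_*|\le C\big(\delta^{1-2m}n_0^{m-1}e^{-c\lambda/n_0}+\lambda^{-1}\big)\|y(W)\|_*\tag{3.1}$$

*for all $W\in\mathcal W$ and $0\le\alpha\le p$.*

### 3.2. Proof of Proposition 3.2

Translates of $y(W)$ may cancel, so $\|y(W)\|_*$ does not control $\|y(W)\|_2$. We therefore pass to a small torus, where such cancellations are exact. The first two lemmas justify this passage, and the last two prove the estimate there. Write $n=L^d$.

**LEMMA 3.1.** *If $f$ depends only on the spins in $D=\{|i|\le L/4\}$, then $|E_Lf-Ef|\le Ce^{-cL}\|f\|_{L^{4/3}(\pi)}$.*

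PROOF. Let $\Delta=\{|i|\le L/3\}$. Write $w$ for the spins in $D$ and $z$ for those on the exterior boundary of $\Delta$. The conditional density $k(w|z)$ is the same under both measures. Apart from factors depending on $w$ alone or $z$ alone, it is the partition function of $\Delta\setminus D$.

Each mixed derivative $\partial_{w_i}\partial_{z_j}\log k$ is thus a bounded combination of conditional covariances of spins at distance at least $L/12-2\ell$. By (2.4) and (2.5), it is at most $Ce^{-cL}$ in absolute value. Hence

$$r=\log\frac{k(w'|z)k(w|z')}{k(w|z)k(w'|z')}\quad\text{satisfies}\quad|r|\le Ce^{-cL}\|w-w'\|_1\|z-z'\|_1.$$

Take $(w,z)$ from $\pi_L$ and, independently, $(w',z')$ from $\pi$. Then $E_Lf-Ef$ is the expectation of $f(w')(e^r-1)$. We have $|r|\le Ce^{-cL}n^2X$, where $X$ is the average of the squares of all these coordinates. Jensen's inequality and Lemma 2.1 bound the expectation of $e^{X/2}$. So $\|e^r-1\|_4\le Ce^{-cL}$ for large $L$, and Hölder's inequality finishes the proof. □

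**LEMMA 3.2.** *Let $L\ge40R$. Let $f$ depend on $(x_j)_{|j|\le R}$ and be bounded by (2.1), and let $F$ be the sum of its translates over the torus. Then*

$$\|F-E_LF\|_{L^{3/2}(\pi_L)}\le C\sqrt n\,\|f\|_*.\tag{3.2}$$

*If $|v|\le1$ and $v$ depends only on the spins in $\{0\}\cup\mathcal N_0$, then*

$$|\operatorname{Cov}_{\pi_L}(F,v)-\langle f,v\rangle_*|\le Ce^{-cL}\|f\|_*.\tag{3.3}$$

PROOF. We use a martingale decomposition in the spirit of Gordin [10]. On $\mathbb Z^d$, let $E_{<i}$ integrate out the spins of the class of $i$ that precede $i$ lexicographically. Define $E_{\le i}$ similarly, and put $\Pi_i=E_{<i}-E_{\le i}$. Within a class these are mutually orthogonal projections, and $\Pi_if=0$ if $f$ does not depend on $x_i$. Telescoping gives $f-Pf=\kappa^{-1}\sum_i\Pi_if$. Set

$$g=\kappa^{-1}\sum_i\tau_{-i}\Pi_if=\kappa^{-1}\sum_j\Pi_0\tau_jf.$$

Then $g=\Pi_0g$, and $g$ depends on spins within distance $2R+\ell$. Also $g\sim f-Pf$, and the translates of $g$ over the torus sum to $F-PF$.

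Orthogonality within classes gives $\|\sum_{i\in Q}\tau_ig\|_2^2\le\kappa|Q|\,\|g\|_2^2$ for finite $Q$. In particular $\|g\|_*\le\sqrt\kappa\|g\|_2$. Since $\langle f,g\rangle_*=\kappa\|g\|_2^2$, it follows that

$$\sqrt\kappa\,\|g\|_2\le\|f\|_*,\qquad\Big\|\sum_{i\in Q}\tau_ig\Big\|_{L^2(\pi)}\le|Q|^{1/2}\|f\|_*.$$

Cut the torus into a bounded number of boxes $Q$ of side at most $L/8$. Apply Lemma 3.1 to a translate of each $|\sum_Q\tau_ig|^{3/2}$. This yields $\|F-PF\|_{L^{3/2}(\pi_L)}\le C\sqrt n\|f\|_*$. By interpolation between $L^1$ and $L^2$, the operator $P^t-E_L$ has norm at most $2\gamma^{2t/3}$ on $L^{3/2}(\pi_L)$. Now (3.2) follows from $F-E_LF=\sum_{t\ge0}P^t(F-PF)$.

For the form $\langle\cdot,\cdot\rangle_*$, the operator $P$ is also self-adjoint with norm at most $\gamma$. Therefore

$$\operatorname{Cov}_{\pi_L}(F,v)=\sum_{t\ge0}E_L[(F-PF)P^tv],\qquad\langle f,v\rangle_*=\sum_{t\ge0}\langle g,P^tv\rangle_*.$$

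The $t$th term of either series is at most $C\gamma^{2t/3}\sqrt n\|f\|_*$. Suppose $2\ell(t+1)\le L/4$. As $\tau_ig$ is centered given all spins except $x_i$, the two $t$th terms are the expectations of the same function

$$g\sum_{|i|\le\ell(t+1)}\tau_{-i}P^tv$$

under $\pi_L$ and $\pi$. By Lemma 3.1 they differ by at most $Ce^{-cL}n\|f\|_*$. Summing over $t$ proves (3.3). □

Fix $\alpha\le p$. On the torus write $U=U^{(\alpha)}(x)$, $\bar U=U^{(\alpha)}(\sigma)$ and $J=U-\bar U$. Since $\bar U$ is a sum of an even number of signs, $\bar U\in2\mathbb Z$.

**LEMMA 3.3.** *There is $c_1>0$ such that, for $n\le c_1\lambda$,*

$$E_L[(1+|J|)^5;\ |J|>1/2]\le Ce^{-c\lambda/n}.$$

PROOF. We have $J=\sum_ia_i\xi_i+J_2$, where $a_i=\partial_iU(\sigma)$ and $|J_2|\le\sum_i\xi_i^2$. The coefficient $a_i$ is bounded by $2$ and does not depend on the spins in the class of $i$.

Put $t=c_2\lambda/n$. Condition on the spins outside one class and use (2.3), Jensen's inequality and the bound on $E_Le^{b_0^2}$. For small $c_1$ this gives, with sums over that class,

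$$E_Le^{\pm(\kappa+1)t\sum a_i\xi_i}\le E_Le^{C(n+nt^2+\sum b_i^2)/\lambda}\le Ce^{Cc_2t}.$$

Jensen's inequality also gives $E_Le^{(\kappa+1)t|J_2|}\le C$ when $(\kappa+1)c_2\le1/2$. For small $c_2$, Hölder's inequality yields $E_Le^{t|J|}\le Ce^{t/4}$. Take $c_1\le c_2$, so that $t\ge1$. On $\{|J|>1/2\}$ we then have $(1+|J|)^5\le Ce^{t(|J|-1/2)}$. □

**LEMMA 3.4.** *Let $L\ge40R$ and $n\le c_1\lambda$. For $W\in\mathcal W$, let $Y$ be the sum of the translates of $y(W)$ over the torus. Outside a subset of $K$ of measure at most $C\delta$,*

$$|E_L[Y\bar U]|\le C(\sqrt n/\delta)^{2m-1}e^{-c\lambda/n}\|Y\|_{L^{3/2}(\pi_L)}\quad\text{for all }W\in\mathcal W.\tag{3.4}$$

PROOF. The set where (3.4) fails is relatively open. By Fubini's theorem we may fix all coordinates of $\eta$ except $t=\eta^{(\alpha)}$. Write $H_t$, $\pi_t$, $E_t$ and $Y_t(W)$ for the corresponding objects on the torus. The function $Y_t(W)$ is affine in $t$.

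*Step 1: an identity.* Let $Z(t)$ be a linear combination of functions $Y_t(W)$ with real polynomial coefficients, of total degree at most $2m-1$ in $t$. The function $Z(t)e^{-H_t}$ is a divergence. By (2.1) and the quartic growth of $\varphi$, its integral vanishes for every complex $t$. Thus $E_t[Z(t+z)e^{-zU}]=0$ for real $t$ and complex $z$.

Differentiation at $z=0$ gives $E_tZ'=E_t[ZU]$, where derivatives of $Z$ are in $t$. Taking instead $z$ to be an integer multiple of $\pi\sqrt{-1}$ and summing a Fourier series gives

$$\sum_{l\ge0}\frac{(-1)^l}{l!}E_t[Z^{(l)}\omega^{(l)}(U)]=0$$

for every smooth 2-periodic $\omega$. Fix such an $\omega$ with $\omega(s)=s$ for $|s|\le1/2$. Combining the two identities, and using $\bar U\in2\mathbb Z$, we get

$$E_t[Z\bar U]=E_t[Z(\omega(J)-J)]+E_t[Z'(1-\omega'(J))]+\sum_{l\ge2}\frac{(-1)^l}{l!}E_t[Z^{(l)}\omega^{(l)}(J)].$$

Every integrand on the right vanishes when $|J|\le1/2$. By Lemma 3.3,

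$$|E_t[Z\bar U]|\le Ce^{-c\lambda/n}\max_l\|Z^{(l)}(t)\|_{L^{5/4}(\pi_t)}.\tag{3.5}$$

*Step 2: a common norm.* Divide $[-\varepsilon,\varepsilon]$ into $O(\sqrt n)$ intervals of length at most $\varepsilon/(16\sqrt n)$. Fix one, with midpoint $t_0$. By (2.5), the logarithm of the partition function has second derivative at most $Cn$ on $[-2\varepsilon,2\varepsilon]$. Hence $E_t(d\pi_{t'}/d\pi_t)^{16}\le C$ for $t,t'$ in the interval.

All the functions $Y_t(W)$ lie in one linear space of dimension at most $2m$. By John's ellipsoid theorem, the norm of $L^{4/3}(\pi_{t_0})$ on this space is within a factor $\sqrt{2m}$ of a Euclidean norm $|\cdot|$. Hölder's inequality gives, throughout the interval,

$$c\|\cdot\|_{L^{5/4}(\pi_t)}\le|\cdot|\le C\|\cdot\|_{L^{3/2}(\pi_t)}.\tag{3.6}$$

*Step 3: a polynomial orthogonal basis.* Let $k\le m$ be the largest dimension of $Y_t(\mathcal W)$ for real $t$. Choose $W_1,\dots,W_k$ whose images are independent at some $t$. Apply the determinant form of the Gram–Schmidt process. That is, $Z_j(t)$ is the $j\times j$ determinant whose last row is $(Y_t(W_l))_{l\le j}$ and whose $i$th row, for $i<j$, lists the inner products of $Y_t(W_i)$ with these vectors.

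The $Z_j(t)$ are mutually orthogonal, not identically zero, and of the form considered in Step 1. Each $|Z_j(t)|^2$ is a nonzero polynomial of degree at most $4m-2$. Discard those $t$ within $r=\delta/\sqrt n$ of a complex zero of one of these polynomials. Over all the intervals, the discarded set has measure at most $C\delta$.

At a remaining $t$, the $Z_j(t)$ form an orthogonal basis of $Y_t(\mathcal W)$. Factoring the polynomial shows that $|Z_j(t')|\le2^{2m-1}|Z_j(t)|$ for real $t'$ with $|t'-t|\le r$. Since the degree is bounded, $|Z_j^{(l)}(t)|\le Cr^{-l}|Z_j(t)|$. By (3.5) and (3.6),

$$|E_t[Z_j\bar U]|\le Cr^{1-2m}e^{-c\lambda/n}|Z_j(t)|.$$

Expanding $Y_t(W)$ in this basis and using (3.6) again proves (3.4). □

PROOF OF PROPOSITION 3.2 (completed). Choose $L$ of order $R+\log\lambda$, so large that $L\ge40R$ and the factor $Ce^{-cL}$ in (3.3) is at most $\lambda^{-1}$. Then $n$ is comparable to $n_0$. If $n>c_1\lambda$, (3.1) follows from the Cauchy–Schwarz inequality.

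Otherwise, stationarity and $E_LY=0$ give $\operatorname{Cov}_{\pi_L}(Y,u^{(\alpha)}(\sigma))=n^{-1}E_L[Y\bar U]$. Apply (3.4), (3.2) and (3.3) with $f=y(W)$. The resulting power of $n$ is $-1+(2m-1)/2+1/2=m-1$. Finally, take the union of the exceptional sets over $\alpha$. □

### 3.3. Proof of Theorem 3.1(a)

We may assume $W^{(0)}\neq0$. Apply Proposition 3.2 to its span, so that $m=1$. Take $\delta$ to be a constant so small that at most half of $K$ is discarded. By (2.6) and (2.7), $\|u^{(\alpha)}-u^{(\alpha)}(\sigma)\|_*\le C\lambda^{-1/2}$. At the remaining $\eta$, the row $v$ of $T$ belonging to $W^{(0)}$ therefore satisfies

$$|v|\le C(e^{-c\lambda/n_0}+\lambda^{-1/2})\|y(W^{(0)})\|_*.$$

If $T$ is invertible, then $v\ne0$ and $v^{\mathsf T}\Sigma_Wv=\|y(W^{(0)})\|_*^2$. Hence $\|\Sigma_W\|\ge c\min\{\lambda,e^{c\lambda/n_0}\}$. If $R\ge\log\lambda$, then $n_0\le(2R)^d$. If $R<\log\lambda$, this minimum equals $\lambda$. □

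### 3.4. Proof of Theorem 3.2

Let $\mathcal W$ be spanned by the given test functions and all the $\partial_0U^{(\alpha)}$. Write $c_3$ for the constant in the exponent of (3.1), and take $\delta=\exp\{-c_3\lambda/(4mn_0)\}$. If $R^d\le c\lambda/\log\lambda$ with $c$ small enough, the right side of (3.1) is at most $C\lambda^{-1}\|y(W)\|_*$. The exceptional set has measure at most $C\delta\le\sqrt\delta$, as required. Fix $\eta$ outside it.

Put $z^{(\alpha)}=y^{(\alpha)}/(8\lambda)$ for $\alpha\le p+1$, and $z^{(p+2)}=y^{(p+2)}/(16\lambda)$. For $\alpha\le p+1$, (2.7) and Taylor's formula give

$$z^{(\alpha)}=\xi_0\,\partial_0U^{(\alpha)}(\sigma)+O(\lambda^{-1}),\qquad u^{(\alpha)}-u^{(\alpha)}(\sigma)\sim\xi_0\,\partial_0U^{(\alpha)}(\sigma)+O(\lambda^{-1}).$$

Both $z^{(p+2)}$ and $u^{(p+2)}$ equal $4\sqrt\lambda\,\xi_0^2+O(\lambda^{-1})$, up to additive constants. Also $u^{(p+1)}(\sigma)$ is constant. With (2.6) and (3.1), we conclude that

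$$|\langle y(W),v\cdot u\rangle_*-\langle y(W),v\cdot z\rangle_*|\le C\lambda^{-1}|v|\,\|y(W)\|_*\tag{3.7}$$

for all $W\in\mathcal W$ and all vectors $v$.

Suppose that $T$ is invertible. Then so is $B$, by the Cauchy–Schwarz inequality. For $v$ supported on $A$,

$$(v^{\mathsf T}\Sigma_W^{-1}v)^{1/2}=\sup\frac{|\langle y(W),v\cdot u\rangle_*|}{\|y(W)\|_*},$$

where the supremum is over the span of the estimator's test functions. By (3.7), this is at most $\|v\cdot z\|_*+C|v|/\lambda$.

For the gradient VE we can choose $y(W)=v\cdot z$, so its supremum is at least $\|v\cdot z\|_*-C|v|/\lambda$. Lemma 2.3 gives $\|v\cdot z\|_*\ge c\lambda^{-1/2}|v|$. Thus $\Sigma_W^{-1}\le(1+C\lambda^{-1/2})\Sigma_0^{-1}$, and inversion proves the theorem. □

## 4. An estimator that crosses the barrier

We now prove Theorem 3.1(b). The gradient VE gives the bound $C\lambda$, which suffices when $R^d\le\lambda^{2/3}$. For $R^d>\lambda^{2/3}$, put $N=\lfloor cR^d\rfloor$ with $c$ small. We construct a VE of range $R$ with $\|\Sigma_W\|\le Ce^{C\lambda/N}$ on $K$.

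### A. The cost of a small shift

**LEMMA 4.1.** *For bounded $b$ and $|t|\le\lambda^{-1/2}$,*

$$\int\frac{\nu_b(x-t)^2}{\nu_b(x)}\,dx\le e^{C\lambda t^2}.$$

PROOF. With $\Phi=\varphi+bx$, the integral is $k(t)=\nu_b(e^{\Phi(x+t)-\Phi(x)})$. We have $k(0)=1$ and $k'(0)=0$. In the stated range, $\sqrt{\varphi(x+t)}\le\sqrt{\varphi(x)}+2|x|+1$. Hence

$$\varphi(x+t)\le\tfrac54\varphi(x)+C,\qquad\Phi'(x+t)^2+|\Phi''(x+t)|\le C\lambda(1+\varphi(x))^2.$$

By (2.3), $k''(t)\le C\lambda\,\nu_b((1+\varphi)^2e^{\varphi/4})\le C\lambda$. □

### B. A local first step

Choose disjoint sets $Q,Q'\subset\ell\mathbb Z^d\setminus\{0\}$, each with $N$ pixels, within distance $CN^{1/d}$ of the origin. Let

$$G=\sum_{i\in Q,\ i\text{ tame}}S_iS_i^{\mathsf T},$$

and define $G'$ from $Q'$ in the same way. By Lemma 2.3, both have expectation at least $2c_0NI$ for some $c_0>0$. By (2.4), their entries have variance at most $CN$. So the event $\mathcal G=\{G\ge c_0NI,\ G'\ge c_0NI\}$ has probability at least $1-C/N$. Put $\mathcal E=\mathcal G\cap\{0\text{ tame}\}$. This event depends only on spins outside $\ell\mathbb Z^d$.

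On $\mathcal E$, let $\tilde\eta$ maximize over $K$ Besag's coding log-likelihood [3],

$$\mathcal L(\eta')=\sum_{i\in Q',\ i\text{ tame}}\log\nu_{\eta'\cdot S_i}(x_i).$$

For bounded $b$, each well has probability at least $c$, so $\operatorname{Var}_{\nu_b}x\ge c$. Thus $-\nabla^2\mathcal L\ge cNI$ on $K$, and $|\tilde\eta-\eta|\le C|\nabla\mathcal L(\eta)|/N$. The gradient is a sum of conditionally independent centered terms with bounded variances. Therefore

$$E[|\tilde\eta-\eta|^2;\ \mathcal E]\le C/N.\tag{4.1}$$

### C. The test functions

Let $Q_0=Q\cup\{0\}$ and $\mathbf x=(x_i)_{i\in Q_0}$. Fix all other spins. This fixes $\mathcal E$, $\tilde\eta$ and the $S_i$, $i\in Q_0$. The conditional density of $\mathbf x$ is

$$\rho_\eta(\mathbf x)\propto\exp\Big\{-\sum_{i\in Q_0}\varphi(x_i)-\eta\cdot\mathsf S(\mathbf x)\Big\},\qquad\mathsf S(\mathbf x)=\sum_{i\in Q_0}S_ix_i.$$

On $\mathcal E$, define $v\in\mathbb R^{Q_0}$ by $v_i=2S_i^{\mathsf T}G^{-1}S_0$ for tame $i\in Q$, and $v_i=0$ otherwise. Let $\mathbf e$ be the coordinate vector of pixel $0$. Then

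$$\mathsf S(v)=2S_0=\mathsf S(2\mathbf e),\qquad|v_i|\le C/N\le\lambda^{-1/2}.\tag{4.2}$$

Let $q(t)$, $0\le t\le2$, be the polygonal path with $q(0)=0$, $q(1)=v$ and $q(2)=2\mathbf e$. Its first segment shifts many spins slightly. Its second segment moves $x_0$ across the barrier and, by (4.2), keeps $\mathsf S$ constant.

Fix a smooth nonzero $\chi\ge0$ supported in $[-1,1]$, and put $w(x_0)=\chi(\sqrt\lambda(x_0+1))$. Define the vector field

$$V(\mathbf x)=\frac{1_{\mathcal E}}{\rho_{\tilde\eta}(\mathbf x)}\int_0^2q'(t)\,(w\rho_{\tilde\eta})(\mathbf x-q(t))\,dt\tag{4.3}$$

and the functions

$$W^{(\alpha)}=\sum_{j\in Q_0}\tau_{-j}\big(S_0^{(\alpha)}V_j\big),\qquad0\le\alpha\le p.$$

They do not depend on $\eta$, are smooth in $x_0$, and have range at most $CN^{1/d}+\ell\le R$. They and their derivatives satisfy (2.1), because $\varphi(x)-\varphi(x-t)$ is cubic in $x$.

### D. The asymptotic covariance

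The fundamental theorem of calculus along $q$ gives, on $\mathcal E$,

$$-\operatorname{div}(\rho_{\tilde\eta}V)/\rho_{\tilde\eta}=\psi(\tilde\eta),\qquad\psi(\eta')=w(x_0-2)\,e^{\varphi(x_0)-\varphi(x_0-2)+2\eta'\cdot S_0}-w(x_0).$$

Where $w(x_0-2)\ne0$, both values of $\varphi$ are at most $9$. When the origin is tame, $\psi$ and its gradient in $\eta'\in K$ are therefore bounded by $C$.

The second segment of $q$ contributes nothing to $\mathsf S(V)$. Hence

$$\mathsf S(V)=2S_0D\,1_{\mathcal E},\qquad D=w(x_0)\int_0^1e^{2t(\tilde\eta-\eta)\cdot S_0}\,\frac{\rho_\eta(\mathbf x-tv)}{\rho_\eta(\mathbf x)}\,dt.$$

On $\mathcal E$ the exponential factor lies between $c$ and $C$, and $\nu_{b_0}(w)\ge c$. Since $\rho_\eta$ is a product density, Lemma 4.1 and (4.2) give

$$\rho_\eta(D)\ge c,\qquad\rho_\eta(D^2)\le Ce^{C\lambda\sum v_i^2}\le Ce^{C\lambda/N}.\tag{4.4}$$

By stationarity, Lemma 2.3 and $\pi(\mathcal G^c)\le C/N$,

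$$T=E[S_0\,\mathsf S(V)^{\mathsf T}]=2E[D\,S_0S_0^{\mathsf T};\ \mathcal E]\ge cI.\tag{4.5}$$

Changing the parameter from $\tilde\eta$ to $\eta$ adds $(\eta-\tilde\eta)\cdot S_j$ to $\partial_jH$. Consequently

$$y(W^{(\alpha)})\sim1_{\mathcal E}\,S_0^{(\alpha)}\big\{\psi(\tilde\eta)+2D\,(\eta-\tilde\eta)\cdot S_0\big\}=1_{\{0\text{ tame}\}}S_0^{(\alpha)}\psi(\eta)+r^{(\alpha)},$$

where

$$|r^{(\alpha)}|\le C\,1_{\mathcal G^c}+C\,1_{\mathcal E}(1+D)|\tilde\eta-\eta|.$$

The leading term is bounded and has bounded range, so its $\|\cdot\|_*$ seminorm is at most $C$. Since $\tilde\eta$ does not depend on $\mathbf x$, (4.1) and (4.4) give $E(r^{(\alpha)})^2\le CN^{-1}e^{C\lambda/N}$. The remainder depends on spins within distance $CN^{1/d}$. By (2.6),

$$\|r^{(\alpha)}\|_*^2\le Ce^{C\lambda/N}.$$

Thus $\|B\|\le Ce^{C\lambda/N}$. Together with (4.5), this proves Theorem 3.1(b). □

REMARK. To verify Remark 3.2.1, take $Q=\varnothing$ and $\mathcal E=\{0\text{ tame}\}$ in (4.3). Use the straight path from $0$ to $2\mathbf e$, and replace $\tilde\eta$ by a prescribed $\eta_0\in K$. At $\eta=\eta_0$, the estimating functions are the bounded functions $1_{\mathcal E}S_0^{(\alpha)}\psi(\eta_0)$, and $T=2E[w\,S_0S_0^{\mathsf T};\mathcal E]\ge cI$. This VE has range $\ell$ and satisfies $\|\Sigma_W(\eta_0)\|\le C$.
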